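# AN EXPLICIT ALGORITHM FOR THE SPLIT VARIATIONAL INCLUSION PROBLEM WITH STRONG MONOTONICITY ONLY ON THE FEASIBLE SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a variational inequality over the set $\Omega$ of common solutions of a split variational inclusion problem and a nonexpansive fixed point problem in Hilbert spaces. Zhang and Xu approximated its solution under Lipschitz and strong monotonicity conditions on the whole space. We give an explicit algorithm that converges strongly when such conditions hold only on $\Omega$, with known constants, and the operators are continuous at the points of $\Omega$. Its cost per step tends to infinity, as slowly as desired, and the iteration of Zhang and Xu is a special case. In infinite dimensions, no method with preassigned coefficients has this convergence property, and no deterministic method has it if the modulus of strong monotonicity is withheld. A second algorithm replaces monotonicity and Lipschitz continuity by the existence of a Minty solution and a known error bound for the variational inequality.

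*2020 Mathematics Subject Classification:* 47H09, 47J25, 49J40, 65K15.

*Keywords:* Split variational inclusion, nonexpansive mapping, viscosity method, strong convergence, error bound.

## 1. Introduction

Consider two real Hilbert spaces $H_1$, $H_2$, maximal monotone operators $B_i:H_i\to2^{H_i}$ with resolvents $J_\lambda^{B_i}=(I+\lambda B_i)^{-1}$, $\lambda>0$, and a bounded linear operator $A:H_1\to H_2$. Put $L=\|A\|^2$. The *split variational inclusion problem*, a case of the problem introduced by Moudafi [11], asks for a point of
$$\Gamma=\{x\in H_1:\ 0\in B_1x,\ \ 0\in B_2(Ax)\}.$$
Given a nonexpansive mapping $S:H_1\to H_1$, we write $\Omega=Fix(S)\cap\Gamma$ and assume throughout that $\Omega\ne\emptyset$. For $F,V:H_1\to H_1$ and $\mu,\gamma>0$, we put $G=\mu F-\gamma V$ and seek $\tilde x\in\Omega$ such that
$$\langle G\tilde x,x-\tilde x\rangle\ge0,\quad\forall\,x\in\Omega.\tag{1.1}$$

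Byrne, Censor, Gibali and Reich [5] gave resolvent methods for finding a point of $\Gamma$, and Kazmi and Rizvi [8] gave a viscosity method for finding a point of $\Omega$. In 2015, Zhang and Xu [20] joined the latter to a scheme of Tian [16] and obtained the iteration
$$\begin{cases}u_n=J_\lambda^{B_1}\big(x_n+\beta A^*(J_\lambda^{B_2}-I)Ax_n\big),\\ x_{n+1}=\alpha_n\gamma Vx_n+(I-\mu\alpha_nF)Su_n.\end{cases}\tag{1.2}$$
They assumed that, on all of $H_1$, the operator $V$ is $\alpha$-Lipschitzian and $F$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, with
$$0<\mu<2\eta/\kappa^2,\qquad 0<\gamma\alpha<\tau:=\mu(\eta-\mu\kappa^2/2).\tag{1.3}$$
They proved that $x_n\to\tilde x$ if $\beta\in(0,1/L)$ and $\{\alpha_n\}\subset(0,1)$ satisfies $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$.

On the other hand, (1.1) involves only the values of $G$ on $\Omega$. It has a unique solution as soon as $G$ is Lipschitzian and strongly monotone there. This happens, for example, when $G$ is the gradient of an indefinite quadratic function that is strongly convex on $\Omega$.

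The convergence theorems known to us for methods that avoid the projection onto $\Omega$ require monotonicity beyond $\Omega$. For a constraint $x\in Fix(T)$, Yamada [19] imposes the conditions on the range of $T$. Moudafi and Maingé [12], and recently Cortild, Marschner and Staudigl [7], treat operators that are merely monotone, but the monotonicity is still assumed off the feasible set. The closest result is due to Cegielski, Gibali, Reich and Zalas [6]. They work in $\mathbb R^n$ and assume strong monotonicity on an $\varepsilon$-neighborhood of $Fix(T)$, together with an angle condition at infinity. They allow certain quasi-nonexpansive $T$ and do not need to know the modulus.

In this paper, we assume the Lipschitz and monotonicity conditions only on $\Omega$. Fix $\rho>0$ and $\theta\in(0,1)$, and put
$$T=SJ_\lambda^{B_1}\big(I+\beta A^*(J_\lambda^{B_2}-I)A\big),\qquad h(x)=Tx+\rho(\gamma Vx-\mu FTx).\tag{1.4}$$
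Let $\Pi(a;c,r)$ be the projection of $a$ onto the closed ball with center $c$ and radius $r\ge0$. It equals $a$ if $\|a-c\|\le r$, and $c+r(a-c)/\|a-c\|$ otherwise. Choose positive integers $m_n$ and a point $x_0\in H_1$. Starting from $x_0^j=x_0$ for all $j\ge0$, compute
$$\begin{cases}a_n^0=x_0,\qquad a_n^1=h(x_n^0),\\[2pt] a_n^j=\Pi\big(h(x_n^{j-1});\ a_n^{j-1},\ \theta\|x_n^{j-1}-x_n^{j-2}\|\big),&2\le j\le m_n,\\[2pt] x_{n+1}^j=\alpha_na_n^j+(1-\alpha_n)Tx_n^j,&0\le j\le m_n,\\[2pt] x_{n+1}=x_{n+1}^{m_n},\end{cases}\tag{1.5}$$
and set $x_{n+1}^j=x_{n+1}$ for $j>m_n$. Step $n$ uses $m_n+1$ evaluations of $T$ and $m_n$ evaluations of each of $F$ and $V$.

Theorem 3.1 shows that, for the usual parameters $\alpha_n$ and any $m_n\to\infty$, we have $x_n\to\tilde x$ if $I-\rho G$ is a $\theta$-contraction on $\Omega$ and $F$, $V$ are continuous at the points of $\Omega$. No estimate of $\operatorname{dist}(x,\Omega)$ in terms of $\|x-Tx\|$ is assumed. Corollary 3.3 recovers the theorem of Zhang and Xu, with the same iterates.

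Two infinite-dimensional examples explain the form of this result. Methods with preassigned coefficients, including (1.2), fail under these hypotheses (Theorem 3.4). Every deterministic method fails if $\theta$ is not supplied (Theorem 3.5). The latter concerns convergence in the limit, whereas the hardness result of [21] concerns a fixed number of steps of a zero-respecting method. Section 4 treats operators that need not be monotone or Lipschitzian even on $\Omega$, given a Minty solution and a known error bound for (1.1).

Several ingredients come from earlier work. Suzuki [14] and Aoyama and Kimura [1] deduced viscosity and steepest descent theorems from the convergence of Halpern's iteration, under global hypotheses. Successive approximations of $P_{Fix(T)}h$ underlie the quantitative analysis of Körnlein [9]. Without the truncation $\Pi$, the levels in (1.5) are Picard iterates of a whole trajectory, as in the theory of differential equations. The role of the truncation is to keep these levels uniformly close when $h$ is uncontrolled outside $\Omega$.

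## 2. Preliminaries

In this section $H$ is a real Hilbert space. The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence.

**Definition 2.1.** Let $D\subset H$. A mapping $U:H\to H$ is called

- $M$-Lipschitzian on $D$ if $\|Ux-Uy\|\le M\|x-y\|$ for $x,y\in D$ (an $M$-contraction if $M<1$, nonexpansive if $M=1$);
- $\sigma$-strongly monotone on $D$, where $\sigma>0$, if $\langle Ux-Uy,x-y\rangle\ge\sigma\|x-y\|^2$ for $x,y\in D$;
- firmly nonexpansive if $\langle Ux-Uy,x-y\rangle\ge\|Ux-Uy\|^2$ for $x,y\in H$;
- continuous at the points of $D$ if $Uy_n\to Uy$ whenever $y_n\in H$ and $y_n\to y\in D$.

We use the following standard facts from [2]. Resolvents of maximal monotone operators are firmly nonexpansive. If $U$ is firmly nonexpansive, then so is $I-U$, and $\|Ux-p\|^2\le\|x-p\|^2-\|x-Ux\|^2$ for $p\in Fix(U)$. The fixed point set of a nonexpansive mapping is closed and convex. The projection $P_C$ onto a nonempty closed convex set $C$ is firmly nonexpansive, and $P_Cx$ is the only point of $C$ such that
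$$\langle x-P_Cx,v-P_Cx\rangle\le0,\quad\forall\,v\in C.\tag{2.1}$$
Also, $\Pi$ is jointly continuous, since $\Pi(a;c,r)=c+\Pi(a-c;0,r)$ and
$$\|\Pi(v;0,r)-\Pi(v';0,r')\|\le\|v-v'\|+|r-r'|.$$

The conditions on $\{\alpha_n\}\subset(0,1)$ will be

(i) $\alpha_n\to0$,

(ii) $\sum_n\alpha_n=\infty$,

(iii) $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$.

**Lemma 2.2.** ([17, 18]) *Let $T:H\to H$ be nonexpansive with a fixed point, and assume* (i)–(iii). *For all $a,v_0\in H$, the sequence $v_{n+1}=\alpha_na+(1-\alpha_n)Tv_n$ converges strongly to $P_{Fix(T)}a$.*

The next three lemmas are standard. We include their short proofs.

**Lemma 2.3.** *In the setting of Lemma 2.2, suppose that $a_n\to a$ and that $y_{n+1}=\alpha_na_n+(1-\alpha_n)Ty_n$ for all large $n$. Then $y_n\to P_{Fix(T)}a$.*

*Proof.* Put $e_n=\|y_n-v_n\|$ and let $\varepsilon>0$. There is $N$ such that $e_{n+1}\le(1-\alpha_n)e_n+\alpha_n\varepsilon$ for $n\ge N$. Hence $e_n\le\varepsilon+e_N\prod_{i=N}^{n-1}(1-\alpha_i)$, and (ii) gives $\limsup e_n\le\varepsilon$. □

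**Lemma 2.4.** *If $\beta>0$ and $\beta L<2$, then the mapping $T$ in* (1.4) *is nonexpansive and $Fix(T)=\Omega$.*

*Proof.* Write $J=J_\lambda^{B_1}$, $R=I-J_\lambda^{B_2}$ and $U=I-\beta A^*RA$, so that $T=SJU$. As $R$ is firmly nonexpansive,
$$\|Ux-Uy\|^2\le\|x-y\|^2-\beta(2-\beta L)\|RAx-RAy\|^2.$$
Thus $T$ is nonexpansive. Each $p\in\Omega$ satisfies $RAp=0$ and $Up=Jp=Sp=p$, so $Tp=p$. If $Tx=x$ and $p\in\Omega$, then
$$\|x-p\|^2\le\|JUx-p\|^2\le\|x-p\|^2-\beta(2-\beta L)\|RAx\|^2-\|Ux-JUx\|^2.$$
Therefore $RAx=0$, $Ux=x$, $Jx=x$ and $Sx=Tx=x$. That is, $x\in\Omega$. □

**Lemma 2.5.** *For $1\le i\le m$, let $c_{n,i}\to c_i$ in $H$ and $t_{n,i}\to t_i$ in $\mathbb R$. Put*
$$C_n=\{v:\langle c_{n,i},v\rangle\le t_{n,i}\ \ \forall i\},\qquad C=\{v:\langle c_i,v\rangle\le t_i\ \ \forall i\}.$$
*Suppose that some $p$ satisfies $\langle c_i,p\rangle<t_i$ for all $i$. Then $C_n\ne\emptyset$ for large $n$, and $P_{C_n}x\to P_Cx$ for every $x\in H$.*

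*Proof.* Let $v=P_Cx$ and $0<s\le1$. The point $(1-s)v+sp$ satisfies the inequalities defining $C$ strictly, so it lies in $C_n$ for large $n$. Letting $s\to0$, we see that $v_n=P_{C_n}x$ satisfies $\limsup\|v_n-x\|\le\|v-x\|$. Every weak cluster point of $\{v_n\}$ lies in $C$ and therefore equals $v$. So $v_n\rightharpoonup v$, and the bound on the norms gives $v_n\to v$. □

## 3. Main results

We begin with the convergence theorem.

**Theorem 3.1.** *Let $\lambda>0$, $\beta>0$ and $\beta L<2$. Suppose that $F$ and $V$ are continuous at the points of $\Omega$, and that $\rho>0$ and $\theta\in(0,1)$ satisfy*
$$\|(I-\rho G)x-(I-\rho G)y\|\le\theta\|x-y\|,\quad\forall\,x,y\in\Omega.\tag{3.1}$$
*Assume* (i)–(iii) *and $m_n\to\infty$. Then* (1.1) *has a unique solution $\tilde x$. For every $x_0\in H_1$, the sequence $\{x_n\}$ generated by* (1.5) *converges strongly to $\tilde x$, and so does $u_n=J_\lambda^{B_1}(x_n+\beta A^*(J_\lambda^{B_2}-I)Ax_n)$.*

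*Proof.* By Lemma 2.4, $h$ is continuous at the points of $\Omega$, and $h=I-\rho G$ on $\Omega$. Hence $P_\Omega h$ is a $\theta$-contraction of $\Omega$ into itself. By (2.1), its unique fixed point $\tilde x$ is the unique solution of (1.1). Define
$$z_0=P_\Omega x_0,\qquad z_{j+1}=P_\Omega h(z_j).$$
Then $z_j\to\tilde x$.

First, we show that for each fixed $j$, as $n\to\infty$,
$$x_n^j\to z_j\quad(j\ge0),\qquad a_n^j\to h(z_{j-1})\quad(j\ge1).\tag{3.2}$$
Since $m_n\to\infty$, level $j$ obeys the third line of (1.5) for all large $n$. Lemma 2.2 gives $x_n^0\to z_0$. Hence $a_n^1\to h(z_0)$, and Lemma 2.3 gives $x_n^1\to z_1$.

Let $j\ge2$ and assume (3.2) for the lower levels. By the continuity of $\Pi$, and of $h$ at $z_{j-1}$,
$$a_n^j\to\Pi\big(h(z_{j-1});\ h(z_{j-2}),\ \theta\|z_{j-1}-z_{j-2}\|\big).$$
Both $z_{j-1}$ and $z_{j-2}$ lie in $\Omega$, so (3.1) shows that this limit is $h(z_{j-1})$. Lemma 2.3 now gives $x_n^j\to z_j$, which proves (3.2).

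Next, we estimate the distance between neighboring levels, uniformly in $n$. The number $K=\sup_n\|a_n^1-x_0\|$ is finite by (3.2). We claim that
$$\|x_n^j-x_n^{j-1}\|\le K\theta^{j-1},\quad\forall\,n\ge0,\ j\ge1.\tag{3.3}$$
For $n=0$ the left side is zero. Suppose that (3.3) holds for some $n$ and all $j$. We have $\|a_n^1-a_n^0\|\le K$, and for $2\le j\le m_n$ the truncation gives
$$\|a_n^j-a_n^{j-1}\|\le\theta\|x_n^{j-1}-x_n^{j-2}\|\le K\theta^{j-1}.$$
Since $T$ is nonexpansive, it follows for $1\le j\le m_n$ that
$$\|x_{n+1}^j-x_{n+1}^{j-1}\|\le\alpha_n\|a_n^j-a_n^{j-1}\|+(1-\alpha_n)\|x_n^j-x_n^{j-1}\|\le K\theta^{j-1}.$$
For $j>m_n$ the left side is zero. This proves (3.3).

Finally, for each $n$ we have $x_n=x_n^i$ for all large $i$. Summing (3.3) over the levels above $j$, we obtain
$$\|x_n-\tilde x\|\le\frac{K\theta^j}{1-\theta}+\|x_n^j-z_j\|+\|z_j-\tilde x\|.$$
Let $n\to\infty$, using (3.2), and then let $j\to\infty$. This gives $x_n\to\tilde x$. The mapping that sends $x_n$ to $u_n$ is continuous and fixes $\tilde x$, so $u_n\to\tilde x$ as well. □

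**Remark 3.2.** If $G$ is $\sigma$-strongly monotone and $M$-Lipschitzian on $\Omega$, then (3.1) holds whenever $0<\rho<2\sigma/M^2$ and $1-2\rho\sigma+\rho^2M^2\le\theta^2<1$. Conversely, (3.1) implies these two properties with $\sigma=(1-\theta)/\rho$ and $M=(1+\theta)/\rho$. Outside $\Omega$, the operators $F$ and $V$ may be discontinuous and unbounded on bounded sets.

**Corollary 3.3.** *Under the hypotheses of Zhang and Xu stated in Section 1, Theorem 3.1 applies with $\rho=1$ and $\theta=1-\tau+\gamma\alpha$. For these values and $m_n=n+1$, the algorithms* (1.5) *and* (1.2) *generate the same sequence $\{x_n\}$.*

*Proof.* For all $x,y\in H_1$,
$$\|(I-\mu F)x-(I-\mu F)y\|^2\le(1-2\tau)\|x-y\|^2.$$
We may assume $H_1\ne\{0\}$. Then $\tau\le1/2$ and $I-\mu F$ is $(1-\tau)$-Lipschitzian. So $h=(I-\mu F)T+\gamma V$ is a $\theta$-contraction on $H_1$, and (3.1) holds.

Induction on $j$ shows that the truncation is never active, so $a_n^j=h(x_n^{j-1})$ for $1\le j\le m_n$. If $m_n=n+1$, then $x_n^j=x_n$ for $j\ge n$. Hence
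$$x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)Tx_n=\alpha_n\gamma Vx_n+(I-\mu\alpha_nF)Tx_n,$$
which is (1.2). □

The truncation makes the coefficients in (1.5) depend on the iterates. We now show that some such dependence is necessary. In the next two theorems we take
$$H_1=H_2=H,\qquad A=F=I,\qquad B_1=B_2=0,\qquad\mu=\gamma=\rho=1.\tag{3.4}$$
Then $\Omega=Fix(S)$ and $G=I-V$, and (3.1) says that $V$ is a $\theta$-contraction on $Fix(S)$.

A *method with preassigned coefficients* starts from $x_0$ and follows a fixed list of instructions. Each instruction either forms a prescribed real linear combination of vectors already obtained, or applies to one of them $S$, $F$, $V$, $A$, $A^*$ or a resolvent of $B_1$ or $B_2$. The output $\{x_n\}$ is a prescribed subsequence of these vectors. Examples are (1.2) with any fixed parameters, its inertial and extragradient variants with prescribed parameters, and (1.5) without truncation.

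**Theorem 3.4.** *Let $0<\theta<1$. There are a separable Hilbert space $H$ and linear nonexpansive mappings $S,W$ on $H$, with $W$ a $\theta$-contraction on $Fix(S)$, that have the following property. Take the data* (3.4) *and $Vx=Wx+b$, where $b\in H$. For every method with preassigned coefficients and every $x_0$, the set of $b$ for which $\{x_n\}$ converges weakly to the solution of* (1.1) *is meager in $H$.*

*Proof.* Let $H$ be the complex space $\ell^2$, regarded as a real Hilbert space, and let $\mathbb D$ be the open unit disk. Let $(s_i,w_i)$ enumerate a countable dense subset of $[0,1)\times\mathbb D$ together with the points $(1,\theta/m)$, $m\ge1$. Define
$$(Sx)_i=s_ix_i,\qquad(Wx)_i=w_ix_i.$$
Then $Fix(S)$ consists of the vectors supported on $\{i:s_i=1\}$, and $S$, $W$ have the stated Lipschitz properties. The solution of (1.1) is $Xb$, where $X$ is the bounded linear operator given by
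$$(Xb)_i=\frac{b_i}{1-w_i}\ \text{ if }s_i=1,\qquad(Xb)_i=0\ \text{ otherwise}.$$

The operators $S$ and $W$ commute, and both resolvents are the identity. By induction on the instructions,
$$x_n=p_n(S,W)x_0+q_n(S,W)b,$$
where the real polynomials $p_n$, $q_n$ do not depend on $b$.

Suppose that the set of $b$ with $x_n\rightharpoonup Xb$ is not meager. Subtracting one of its elements, we find that the linear subspace
$$E=\{b:\ q_n(S,W)b\rightharpoonup Xb\}$$
is not meager. Thus $E$ is dense, and the uniform boundedness principle gives
$$M:=\sup_n\|q_n(S,W)\|=\sup_{n,i}|q_n(s_i,w_i)|<\infty.$$
Consequently $E$ is closed, and $E=H$. Taking coordinate vectors for $b$, we obtain
$$q_n(1,\theta/m)\to\frac1{1-\theta/m},\qquad m\ge1.\tag{3.5}$$

By density, $|q_n(1,w)|\le M$ for all $w\in\mathbb D$. By Montel's theorem, a subsequence of $\{q_n(1,\cdot)\}$ converges locally uniformly to a bounded holomorphic function $q$ on $\mathbb D$. By (3.5) and the identity theorem, $q(w)=1/(1-w)$. This function is unbounded on $\mathbb D$, a contradiction. □

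In this example $G$ is even monotone and Lipschitzian on all of $H$, and (1.5) converges strongly for every $b$.

Next, we show that $\theta$ has to be known. A *deterministic method* accesses $S$ only through its values, and may use all the other data freely. It consists of arbitrary maps $\Phi_m$, $\Psi_m$ that produce queries and outputs
$$q_m=\Phi_m(Sq_1,\dots,Sq_{m-1}),\qquad x_m=\Psi_m(Sq_1,\dots,Sq_m),\qquad m\ge1.$$
No continuity of these maps is required. A method with finitely many evaluations per step, such as (1.5), takes this form when outputs are repeated.

Let $H=\mathbb R\times\ell^2$, where $\ell^2$ is now real with unit vectors $e_0,e_1,\dots$. Take the data (3.4) and
$$V(t,y)=\big(t,\ y-(\langle y,e_0\rangle-1)e_0\big),$$
which is the projection onto a hyperplane. Let $\mathcal S_\theta$ be the class of nonexpansive $S:H\to H$ such that $Fix(S)\ne\emptyset$ and $V$ is a $\theta$-contraction on $Fix(S)$.

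**Theorem 3.5.** *For each $\theta\in(0,1)$, some deterministic method converges strongly to the solution of* (1.1) *for all $S\in\mathcal S_\theta$. No deterministic method converges to the solution, even weakly, for all $S\in\bigcup_{0<\theta<1}\mathcal S_\theta$.*

*Proof.* The first assertion follows from Theorem 3.1. For the second, fix a method. We build a resisting oracle in the sense of [13], proceeding in stages as in the nonconvergence arguments of [3].

For integers $k,j\ge1$, put $c_{k,j}=ke_j+e_0/j$. On the segment $\{t\}\times[0,c_{k,j}]$, the mapping $V$ has Lipschitz constant $k/\sqrt{k^2+j^{-2}}<1$. The solution of (1.1) on this segment is $(t,c_{k,j})$, since
$$\langle G(t,c_{k,j}),(0,(s-1)c_{k,j})\rangle=(1/j-1)(s-1)/j\ge0,\qquad0\le s\le1.$$
This solution has norm greater than $k$. Also, $c_{k,j}\rightharpoonup0$ as $j\to\infty$ with $k$ fixed.

Let $\varphi:H\to[0,\infty)$ be convex and $1$-Lipschitzian, with at least one zero. Let $S_\varphi q$ be the unique minimizer of $\varphi(x)^2+\|x-q\|^2$. Then $S_\varphi$ is the resolvent of $\partial(\varphi^2/2)$, so it is nonexpansive and $Fix(S_\varphi)=\{\varphi=0\}$. We need two observations.

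(a) If $\varphi(q)>0$, then $\varphi(S_\varphi q)>0$. Indeed, if $\varphi$ vanishes at $p=S_\varphi q$, then $\varphi^2$ has derivative zero at $p$, and minimality forces $p=q$.

(b) If $\psi\ge\varphi$ is another such function and $\psi(p)=\varphi(p)$ at $p=S_\varphi q$, then $S_\psi q=p$. This is immediate from the definition.

For each nonempty compact convex $K\subset\ell^2$, fix continuous affine functions $g_{K,1},g_{K,2},\dots$ that are strictly negative on $K$ and satisfy
$$K=\{y:\ g_{K,i}(y)\le0\ \ \forall i\}.$$
They exist by strict separation and the Lindelöf property of $\ell^2\setminus K$.

We now answer the queries while enlarging a finite family of affine functions on $H$, initially empty. Each member depends only on $t$ or only on $y$. The *current function* is the maximum of $0$ and the members of the family. It will be positive at every answer already given.

To *insert* an affine function $\ell$ means to add $\varepsilon\ell$ to the family. Here $\varepsilon>0$ is so small that $\varepsilon\ell$ is $1$-Lipschitzian and does not exceed the current function at any earlier answer. Thus an insertion never changes the values at earlier answers. Every function of $y$ that we insert will be strictly negative at $y=0$.

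Put $[a_0,b_0]=[0,1]$. At the beginning of stage $k=1,2,\dots$, insert $g_{\{0\},k}(y)$. Since $c_{k,j}\rightharpoonup0$, we can then choose $j$ so that all functions of $y$ inserted so far are strictly negative on $K_k=[0,c_{k,j}]$. During stage $k$, treat each query $q_m=(t_m,y_m)$ as follows.

1. Let $[a_m,b_m]$ be the first or the last third of $[a_{m-1},b_{m-1}]$, chosen so that it does not contain $t_m$.
2. Insert $a_m-t$ and $t-b_m$. If this is the $i$-th query of the stage, insert also $g_{K_k,i}(y)$. Call the resulting current function $\varphi_m$.
3. Answer $p_m=S_{\varphi_m}q_m$. End the stage if the resulting output satisfies $\|x_m\|>k$.

The function $\varphi_m$ vanishes on $[a_m,b_m]\times\{0\}$, and $\varphi_m(q_m)>0$. By (a), $\varphi_m(p_m)>0$, so the construction can continue.

The intervals shrink to a point $t^*$. The function $\varphi=\sup_m\varphi_m$ is convex and $1$-Lipschitzian, vanishes at $(t^*,0)$, and satisfies $\varphi(p_m)=\varphi_m(p_m)$ for all $m$. By (b), the mapping $S=S_\varphi$ satisfies $Sq_m=p_m$ for all $m$. Hence $\{x_m\}$ is the output of the method on $S$.

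If some stage $k$ never ends, then $Fix(S)=\{t^*\}\times K_k$. The solution has norm greater than $k$, whereas $\|x_m\|\le k$ for all large $m$. If every stage ends, then $Fix(S)=\{(t^*,0)\}$ and $\{x_m\}$ is unbounded. In both cases $S$ belongs to some $\mathcal S_\theta$, and $\{x_m\}$ does not converge weakly to the solution. □

## 4. An extension of the main result

We now drop monotonicity and Lipschitz continuity on $\Omega$ as well, and allow (1.1) to have many solutions. Let
$$\Sigma=\{p\in\Omega:\ \langle Gx,x-p\rangle\ge0\ \ \forall\,x\in\Omega\}$$
be the closed convex set of Minty solutions. Suppose that $G$ is continuous at the points of $\Omega$. Then every $p\in\Sigma$ solves (1.1), as one sees by replacing $x$ with $p+s(x-p)$, dividing by $s$ and letting $s\downarrow0$. The converse holds, for instance, if $G$ is monotone or pseudomonotone on $\Omega$.

We assume that $\Sigma\neq\emptyset$ and that we know a continuous function $\omega:[0,\infty)^2\to[0,\infty]$, with $\omega(0,\cdot)=0$, such that
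$$\operatorname{dist}(x,\Sigma)\le\omega\big(\|x-P_\Omega(x-Gx)\|,\ \|x\|\big),\quad\forall\,x\in\Omega.\tag{4.1}$$
Like (3.1), this condition involves only $\Omega$ and the values of $G$ on $\Omega$.

The algorithm accumulates half-spaces, as in the shrinking projection method [15] and in the method of [4] for non-monotone variational inequalities. Those methods use exact projections onto subsets of the underlying convex set. Here $P_\Omega$ is replaced by the mappings
$$Q_0a=a,\qquad Q_{n+1}a=\alpha_na+(1-\alpha_n)TQ_na,$$
for which no error estimate is available. A final selection among balls, in the spirit of Lepskii's principle [10], compensates for this.

Let $1/s_j$ be the largest power of $2$ that divides $j$. Thus $s_j=1$ for odd $j$, and each of the values $1,\frac12,\frac14,\dots$ occurs infinitely often. For each $n\ge1$, put $z_{n,1}=x_0$ and compute, for $j=1,\dots,2n-1$,
$$\begin{cases}w_{n,j}=Q_nz_{n,j},\qquad y_{n,j}=Q_n(w_{n,j}-s_jGw_{n,j}),\\[2pt] C_{n,j}=\bigcap_{i=1}^{j}\big\{v:\ \langle z_{n,i}-w_{n,i},v-w_{n,i}\rangle\le\tfrac1i,\ \ \langle Gy_{n,i},v-y_{n,i}\rangle\le\tfrac1i\big\},\\[2pt] z_{n,j+1}=P_{C_{n,j}}x_0.\end{cases}\tag{4.2}$$
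If $C_{n,j}$ is empty, put $z_{n,j+1}=x_0$. For odd $j$, define
$$\begin{aligned}d_{n,j}&=\|z_{n,j}-w_{n,j}\|+\omega(\|w_{n,j}-y_{n,j}\|,\|w_{n,j}\|),\\ r_{n,j}&=\sqrt{d_{n,j}\,(d_{n,j}+2\|z_{n,j}-x_0\|)}+1/j.\end{aligned}\tag{4.3}$$
Let $D_{n,j}$ be the closed ball with center $z_{n,j}$ and radius $r_{n,j}$, understood as $H_1$ if the radius is infinite. The output is
$$x_n=P_{D_{n,1}}P_{D_{n,3}}\cdots P_{D_{n,2n-1}}x_0.\tag{4.4}$$
Computing $x_n$ takes $O(n^2)$ evaluations of $T$, $O(n)$ evaluations of $G$, and $O(n)$ finite-dimensional quadratic programs.

**Theorem 4.1.** *Let $\lambda>0$, $\beta>0$ and $\beta L<2$, and assume* (i)–(iii). *Suppose that $G$ is continuous at the points of $\Omega$, that $\Sigma\ne\emptyset$, and that* (4.1) *holds. Then $\Sigma$ is the solution set of* (1.1), *and for every $x_0\in H_1$ the sequence* (4.4) *converges strongly to $\tilde x=P_\Sigma x_0$.*

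*Proof.* A solution $x$ of (1.1) satisfies $x=P_\Omega(x-Gx)$, so it lies in $\Sigma$ by (4.1). Hence $\Sigma$ is the solution set.

Define $z_j,w_j,y_j,C_j$ for all $j\ge1$, and $d_j,r_j$ for odd $j$, by (4.2) and (4.3) with $P_\Omega$ in place of $Q_n$. Put $C_0=H_1$. For $p\in\Sigma$, (2.1) and the definition of $\Sigma$ give
$$\langle z_i-w_i,p-w_i\rangle\le0,\qquad\langle Gy_i,p-y_i\rangle\le0.\tag{4.5}$$
So $\Sigma\subset C_j$, and $\tilde x$ satisfies all the inequalities defining $C_j$ strictly.

First, we show that $z_j\to\tilde x$. Since $z_j=P_{C_{j-1}}x_0$,
$$\|v-z_j\|^2\le\|v-x_0\|^2-\|z_j-x_0\|^2,\quad\forall\,v\in C_{j-1}.\tag{4.6}$$
Apply this with $v=\tilde x$ and with $v=z_l$, $l>j$. It shows that $\|z_j-x_0\|$ is nondecreasing and at most $\|\tilde x-x_0\|$, and that $\{z_j\}$ is a Cauchy sequence. Its limit $z$ lies in every $C_j$ and satisfies $\|z-x_0\|\le\|\tilde x-x_0\|$. Passing to the limit in $\langle z_j-w_j,z-w_j\rangle\le1/j$ gives $\|z-P_\Omega z\|^2\le0$. Hence $z\in\Omega$ and $w_j\to z$.

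Fix $s\in\{1,\frac12,\frac14,\dots\}$ and put $y(s)=P_\Omega(z-sGz)$. Along the indices with $s_j=s$ we have $y_j\to y(s)$. Thus $\langle Gy_j,z-y_j\rangle\le1/j$ yields $\langle Gy(s),z-y(s)\rangle\le0$. By (2.1),
$$\Big\langle\frac{z-y(s)}s-Gz,\ x-y(s)\Big\rangle\le0,\quad\forall\,x\in\Omega.\tag{4.7}$$
Taking $x=z$, we get
$$\frac{\|z-y(s)\|^2}s\le\langle Gz,z-y(s)\rangle\le\langle Gz-Gy(s),z-y(s)\rangle,$$
and hence $\|z-y(s)\|/s\le\|Gz-Gy(s)\|$. As $s\to0$ we have $y(s)\to z$, so the right side tends to zero. Letting $s\to0$ in (4.7) shows that $z$ solves (1.1). Therefore $z\in\Sigma$, and $\|z-x_0\|\le\|\tilde x-x_0\|$ forces $z=\tilde x$.

Next, we show that
$$\|\tilde x-z_j\|<r_j\ \text{ for odd }j,\qquad r_j\to0\ \text{ along odd }j.\tag{4.8}$$
For odd $j$, (4.1) gives $\operatorname{dist}(z_j,\Sigma)\le d_j$, so
$$\|\tilde x-x_0\|=\operatorname{dist}(x_0,\Sigma)\le\|z_j-x_0\|+d_j.$$
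With (4.6), this gives $\|\tilde x-z_j\|^2\le d_j(d_j+2\|z_j-x_0\|)$, which proves the first part of (4.8). Along odd $j$, all of $z_j$, $w_j$ and $y_j$ tend to $\tilde x$. Hence $d_j\to0$ and $r_j\to0$.

Now we return to the computed quantities. Each $Q_n$ is nonexpansive, by induction, and $Q_na\to P_\Omega a$ by Lemmas 2.2 and 2.4. Thus $Q_na_n\to P_\Omega a$ whenever $a_n\to a$. We claim that for each fixed $j$, as $n\to\infty$,
$$z_{n,j}\to z_j,\qquad w_{n,j}\to w_j,\qquad y_{n,j}\to y_j.\tag{4.9}$$
We have $z_{n,1}=z_1$. Suppose that $z_{n,i}\to z_i$ for all $i\le j$. Since $w_i,y_i\in\Omega$, we obtain in turn $w_{n,i}\to w_i$, $Gw_{n,i}\to Gw_i$, $y_{n,i}\to y_i$ and $Gy_{n,i}\to Gy_i$ for these $i$. By (4.5), Lemma 2.5 applies and gives $z_{n,j+1}\to z_{j+1}$. This proves (4.9). It follows that $r_{n,j}\to r_j$ in $[0,\infty]$ for odd $j$.

Finally, fix an odd $j$. By (4.8) and (4.9), for all large $n$ the point $\tilde x$ lies in each of $D_{n,1},D_{n,3},\dots,D_{n,j}$. The point
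$$v_n=P_{D_{n,j}}P_{D_{n,j+2}}\cdots P_{D_{n,2n-1}}x_0$$
also lies in $D_{n,j}$, so $\|v_n-\tilde x\|\le2r_{n,j}$. The remaining projections in (4.4) are nonexpansive and fix $\tilde x$. Hence
$$\limsup_{n\to\infty}\|x_n-\tilde x\|\le2r_j.$$
Letting $j\to\infty$ through odd values completes the proof. □

**Remark 4.2.** The function $\omega$ has to be supplied to the method. Indeed, every problem in the class $\mathcal S_\theta$ of Theorem 3.5 has $\Sigma=\{\tilde x\}$ and satisfies (4.1) with $\omega(r,t)=r/(1-\theta)$.

**Remark 4.3.** If $S$ is $\nu$-strictly pseudo-contractive with $0\le\nu<1$, then $\nu I+(1-\nu)S$ is nonexpansive and has the same fixed points. With this substitution, which is the one used in [20, Section 4], Theorems 3.1 and 4.1 hold for such $S$ too.
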